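# A SHORT PROOF THAT THE STRONG FUZZY SUM RULE FAILS FOR LOWER SEMICONTINUOUS FUNCTIONS IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Vanderwerff and Zhu proved that every infinite dimensional Banach space carries two lower semicontinuous, bounded-below functions that violate the strong fuzzy sum rule. We give a short proof of their theorem that uses neither Schauder bases nor renorming. One summand is the indicator function of a closed hyperplane. The other is finite only at the origin and on a sequence of line segments, on each of which it is affine. The same example shows directly the limits of multiplier rules, chain rules and multidirectional mean value inequalities for lower semicontinuous functions.

1991 *Mathematics Subject Classification.* Primary 26B05, 49J50, 49J52.

Throughout, $X$ is a real Banach space, $B_X$ is its closed unit ball and $X^*$ is its dual. Functions take values in $\bar R:=R\cup\{+\infty\}$, and, as usual, subdifferentials are empty where the function is infinite. Given a notion of smoothness $\beta$, such as Gâteaux, Fréchet or Hölder smoothness, the $\beta$-subdifferential $D_\beta f(x)$ consists of the derivatives $\nabla g(x)$ of those locally Lipschitz $\beta$-smooth functions $g$ for which $x$ is a local minimizer of $f-g$.

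A fuzzy sum rule asserts that, near a minimizer of a sum, the summands have subderivatives that almost cancel. The model is the following result of Ioffe [I1], which we quote only as background.

**Theorem 0.** *Suppose that $\dim X<\infty$, that $f_1,\dots,f_N:X\to\bar R$ are lower semicontinuous, and that their sum has a finite local minimum at $0$. Then for each $\varepsilon>0$ one can find $x_i\in\varepsilon B_X$ and $x_i^*\in D_\beta f_i(x_i)$ with*

$$\|x_1^*+\dots+x_N^*\|\le\varepsilon .$$

This conclusion is called the *strong* fuzzy sum rule because the error is measured in norm. It persists in suitably smooth infinite dimensional spaces under extra hypotheses. It suffices that all summands but one be locally Lipschitz [I2] or uniformly continuous [DH], or that the summands satisfy a uniform lower semicontinuity condition [BI], [BZ].

Vanderwerff and Zhu [VZ, Theorem 1] showed that in every infinite dimensional Banach space lower semicontinuity alone is insufficient. They pass to a subspace with a Schauder basis and renorm it to make the basis monotone. They then define the summands on two sequences of translated, truncated cones, by means of the supremum norm of the coordinates. Deville and Ivanov [DI] independently found a different counterexample to the rule. We know of their example through the report in [VZ] and have not been able to examine it, so our detailed comparison is with [VZ].

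The purpose of this note is to prove the full Vanderwerff–Zhu theorem from two elementary facts: closed hyperplanes exist, and the unit sphere of an infinite dimensional space is not compact. We work with the subdifferential used in [VZ], which contains each $D_\beta f(x)$.

**Definition.** For $f(x)<\infty$, the set $\partial_Gf(x)$ consists of the Gâteaux derivatives $\nabla g(x)$ of those functions $g$ that are Gâteaux differentiable at $x$, satisfy $|g(x+h)-g(x)|=O(\|h\|)$ as $h\to0$, and make $x$ a local minimizer of $f-g$.

For such a $g$ and any $h\in X$, we have $g(x+sh)-g(x)\le f(x+sh)-f(x)$ for all small $s>0$. Hence

$$\langle x^*,h\rangle\le\liminf_{s\downarrow0}\frac{f(x+sh)-f(x)}{s}\qquad\text{for all }x^*\in\partial_Gf(x),\ h\in X. \tag{1}$$

**Theorem 1** (Vanderwerff–Zhu). *Given an infinite dimensional Banach space $X$ and numbers $c,d>0$, there exist $f_1,f_2:X\to\bar R$, lower semicontinuous and bounded below, with the following properties:*

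*(a) $f_1+f_2$ has a finite global minimum at $0$;*

*(b) if $x_i\in dB_X$ and $x_i^*\in\partial_Gf_i(x_i)$ for $i=1,2$, then $\|x_1^*+x_2^*\|\ge c$.*

*Proof.* Let $H$ be the kernel of a nonzero $\varphi\in X^*$, and fix $u\notin H$ with $\|u\|=d$. Since $H$ is infinite dimensional, Riesz's lemma gives a sequence of unit vectors $e_n\in H$ with no convergent subsequence. Let $f_2$ be $0$ on $H$ and $+\infty$ elsewhere, and let

$$f_1(x)=\begin{cases}0&\text{if }x=0;\\[2pt] -\dfrac1n-ct&\text{if }x=\dfrac{u}{n^2}+te_n,\quad n=1,2,\dots,\quad |t|\le3d;\\[6pt] +\infty&\text{otherwise.}\end{cases}$$

The $n$-th segment lies in $u/n^2+H$, so the segments are disjoint from each other and from $H$. Thus $f_1$ is well defined, and $f_1+f_2$ is finite exactly at $0$. This gives (a). Both functions are bounded below by $-1-3cd$, and $f_2$ is lower semicontinuous because $H$ is closed.

To see that $f_1$ is lower semicontinuous, let $z_k\to z$ with $f_1(z_k)\le\alpha<\infty$. We must show that $f_1(z)\le\alpha$, which is clear if $z_k=0$ infinitely often. Otherwise, pass to a subsequence for which $z_k=u/n_k^2+t_ke_{n_k}$, where $t_k\to t$ and $(n_k)$ is constant or strictly increasing. If $n_k\equiv n$, then $z=u/n^2+te_n$. If $n_k\uparrow\infty$, then $t=0$, since otherwise $e_{n_k}\to z/t$, and so $z=0$. In both cases $f_1(z_k)=-1/n_k-ct_k\to f_1(z)$, whence $f_1(z)\le\alpha$.

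Now let $x_i$ and $x_i^*$ be as in (b). Since $n^2\,[f_1(u/n^2)-f_1(0)]=-n\to-\infty$, inequality (1) with $h=u$ shows that $\partial_Gf_1(0)=\emptyset$. Hence $x_1=u/n^2+te_n$ for some $n$ and $t$, and $|t|\le\|x_1\|+\|u\|\le2d$. Also $x_2\in H$. For $0<s\le d$ we therefore have

$$f_1(x_1+se_n)=f_1(x_1)-cs\qquad\text{and}\qquad f_2(x_2+se_n)=f_2(x_2).$$

By (1),

$$\langle x_1^*,e_n\rangle\le-c\qquad\text{and}\qquad\langle x_2^*,e_n\rangle\le0. \tag{2}$$

As $\|e_n\|=1$, it follows that $\|x_1^*+x_2^*\|\ge c$. □

Three ideas in this proof come from [VZ]. The two domains meet only at the origin, a drop of square root size removes all subderivatives there, and the estimate is obtained along a direction in which one summand falls at rate $c$ while the other does not rise. The use of a sequence without cluster points to secure lower semicontinuity is also a familiar device. See [L, Example 1] for an instance in $\ell_2$ concerning uniform infima.

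The simplification comes from giving up the symmetry between the summands. In [VZ] the direction has to be chosen by comparing the positions of $x_1$ and $x_2$ and locating a largest coordinate. The basis, the nested cones and the supremum norm serve that purpose. Here $f_2$ is invariant under translation by every vector of $H$, so any direction in $H$ that suits $x_1$ also suits $x_2$. Each piece of the domain of $f_1$ then needs only one direction, and can be a segment.

The proof also gives slightly more than was stated. The summand $f_2$ is convex, and may be the indicator function of any prescribed closed hyperplane through $0$. Neither the bound on $\|x_2\|$ nor the completeness of $X$ was used. Finally, $\partial_G$ may be replaced by any subdifferential that satisfies (1).

We close with the applications considered in [VZ]. There they are obtained by showing that certain stronger calculus rules would imply a strong sum rule. With the present example they can be read off from (2). The first concerns multiplier rules and chain rules.

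**Corollary 2.** *Let $X$ be infinite dimensional, and let $c,d,\varphi,f_1,f_2$ be as in the proof of Theorem 1. Then $0$ solves the problem*

$$\text{minimize } f_1(x)\quad\text{subject to }\varphi(x)=0,$$

*and yet, whenever $x_1\in dB_X$ and $x_1^*\in\partial_Gf_1(x_1)$,*

*(a) $\|x_1^*+\mu\varphi\|\ge c$ for every $\mu\in R$;*

*(b) $\|\mu_1x_1^*+\mu_2x_2^*\|\ge\mu_1c$ for all $\mu_1,\mu_2\ge0$, $x_2\in X$ and $x_2^*\in\partial_Gf_2(x_2)$.*

*Proof.* The origin is the only feasible point at which $f_1$ is finite. For (a) and (b), evaluate at the unit vector $e_n$ of (2), and recall that $\varphi(e_n)=0$. □

The fuzzy multiplier rule of [BTZ] for reflexive spaces (see [VZ, Theorem 2]) allows an error in an arbitrary weak-star neighborhood of $0$. By (a), the error cannot always be made small in norm, even when the only constraint is one nontrivial linear equation. Part (b), with weights close to $1$, shows the same for the chain rule and the weighted sum rule in [VZ, Theorems 3 and 4].

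The second application concerns the Clarke–Ledyaev mean value inequality [CL], in the form given in [VZ, Theorem 5]. Suppose that $X$ has an equivalent $\beta$-smooth norm, that $f$ is lower semicontinuous, bounded below and finite at $0$, and that $Y$ is a closed bounded convex set containing $0$. In this setting the inequality says that if

$$\lim_{\eta\downarrow0}\ \inf_{Y+\eta B_X}f-f(0)>r, \tag{3}$$

then for each $\varepsilon>0$ there are $z\in Y+\varepsilon B_X$ and $z^*\in D_\beta f(z)$ such that $\langle z^*,y\rangle>r$ for all $y\in Y$. The next corollary shows that in infinite dimensions (3) cannot be weakened to $\inf_Yf-f(0)>r$.

**Corollary 3.** *Let $X$ be infinite dimensional, and let $c,d,H,f_1$ be as in the proof of Theorem 1. Put $Y=H\cap\frac d2B_X$ and $r=-cd/2$. Then $\inf_Yf_1-f_1(0)>r$, but for every $z\in Y+\frac d2B_X$ and $z^*\in\partial_Gf_1(z)$ there is $y\in Y$ with $\langle z^*,y\rangle\le r$.*

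*Proof.* We have $\inf_Yf_1=f_1(0)=0$ and $r<0$. Since $\|z\|\le d$, the first inequality in (2) gives an $n$ with $\langle z^*,e_n\rangle\le-c$. Take $y=\frac d2e_n$. □

## References

[BI] J. M. Borwein and A. D. Ioffe, Proximal analysis in smooth spaces, *Set-Valued Anal.* **4** (1996), 1–24.

[BTZ] J. M. Borwein, J. S. Treiman and Q. J. Zhu, Necessary conditions for constrained optimization problems with semicontinuous and continuous data, *Trans. Amer. Math. Soc.* **350** (1998), 2409–2429.

[BZ] J. M. Borwein and Q. J. Zhu, Viscosity solutions and viscosity subderivatives in smooth Banach spaces with applications to metric regularity, *SIAM J. Control Optim.* **34** (1996), 1568–1591.

[CL] F. H. Clarke and Yu. S. Ledyaev, Mean value inequalities in Hilbert space, *Trans. Amer. Math. Soc.* **344** (1994), 307–324.

[DH] R. Deville and E. M. El Haddad, The subdifferential of the sum of two functions in Banach spaces, I. First order case, *J. Convex Anal.* **3** (1996), 295–308.

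[DI] R. Deville and M. Ivanov, Smooth variational principles with constraints, *Arch. Math. (Basel)* **69** (1997), 418–426.

[I1] A. D. Ioffe, Calculus of Dini subdifferentials of functions and contingent coderivatives of set-valued maps, *Nonlinear Anal.* **8** (1984), 517–539.

[I2] A. D. Ioffe, Proximal analysis and approximate subdifferentials, *J. London Math. Soc.* **41** (1990), 175–192.

[L] M. Lassonde, Subdifferential stability and subdifferential sum rules, arXiv:1812.11464.

[VZ] J. Vanderwerff and Q. J. Zhu, A limiting example for the local "fuzzy" sum rule in nonsmooth analysis, *Proc. Amer. Math. Soc.* **126** (1998), 2691–2697.
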